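\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assume}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ropt}{\rho^\star}

\title{An Elementary Convergence Proof for\\ Quadratic Optimization over Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the minimization of a quadratic objective over probability measures with prescribed marginals, a class that includes the Gromov--Wasserstein problem. Tran and Soh introduced a hierarchy of convex relaxations for such problems, and proved that it converges by reducing it to a finite dimensional moment--Sum-of-Squares (SOS) hierarchy.

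We give a short proof of their theorem under the same assumptions. A feasible point of the $r$-th relaxation is the law of $2r$ exchangeable random variables. Conditioning on a histogram of the last $r$ of them produces exact couplings. The resulting change in the objective is controlled by the difference between the histograms of the two halves, which is an average of $r$ orthogonal terms. The proof needs only uniform continuity, conditioning on finitely many events, and the Cauchy--Schwarz inequality. For polynomial costs, the same computation gives the rate $O(1/r)$ under a moment condition.
\end{abstract}

\section{Introduction}

We study optimization instances whose decision variable is a coupling and whose objective is quadratic. Formally, for $j\in[m]$ let $\mu_j$ be a probability measure on a Borel set $\cX_j\subseteq\RR^{n_j}$. Put $\cX:=\cX_1\times\cdots\times\cX_m$, with projections $\pr_j:\cX\to\cX_j$. Let $\Pi$ be the set of \emph{couplings}, that is, of probability measures on $\cX$ with marginals $\mu_1,\ldots,\mu_m$. Given a cost $c:\cX^2\to\RR$, the problem is
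\begin{equation}\label{eq:problem}
    \ropt ~:=~ \inf_{\pi\in\Pi}\ \int_{\cX^2} c(\bx_1,\bx_2)\,d\pi(\bx_1)\,d\pi(\bx_2).
\end{equation}

{\bf The Gromov--Wasserstein problem.} The leading example~\cite{Mem:11} has $m=2$ and a cost that measures the distortion of distances, such as
\begin{equation}\label{eq:gw}
    c\bigl((\by,\bz),(\by',\bz')\bigr)=\bigl(\|\by-\by'\|^2-\|\bz-\bz'\|^2\bigr)^2.
\end{equation}
Such problems are in general not convex in $\pi$, which is the reason for seeking convex relaxations.

\subsection{The SOS-type hierarchy of Tran and Soh}

We recall the hierarchy of~\cite[Section~3]{TS:26} in the language of random variables. For $r\geq1$, let $\Pi_r$ be the set of laws $\bP$ of random vectors $(X_1,\ldots,X_{2r})\in\cX^{2r}$ with the following properties. We call the $X_i$ \emph{blocks}.
\begin{enumerate}
    \item[(Sym)] Permuting the blocks does not change their joint law.
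    \item[(Mar)] For each $j\in[m]$, the component $\pr_j(X_1)$ has law $\mu_j$ and is independent of $(X_2,\ldots,X_{2r})$. In terms of marginals, $\bP|_{\cX_j\times\cX^{2r-1}}=\mu_j\otimes\bP|_{\cX^{2r-1}}$.
    \item[(PSD)] For $0\leq t\leq r$ and all bounded Borel functions $f:\cX^{r-t}\to\RR$ and $g:\cX^{2t}\to[0,\infty)$,
    \begin{equation*}
        \EE\bigl[f(X_1,\ldots,X_{r-t})\,f(X_{r-t+1},\ldots,X_{2r-2t})\,g(X_{2r-2t+1},\ldots,X_{2r})\bigr]\geq0.
    \end{equation*}
    A function of no blocks is a constant.
\end{enumerate}
The $r$-th relaxation of~\eqref{eq:problem} is
\begin{equation}\label{eq:relaxation}
    \rho^{(r)} ~:=~ \inf_{\bP\in\Pi_r} c(\bP),
    \qquad\text{where}\quad c(\bP):=\int_{\cX^{2r}} c(\bx_1,\bx_2)\,d\bP .
\end{equation}

The introduction of~\cite{TS:26} also describes a hierarchy for general linear constraints, whose marginal condition involves only the law of one block. The convergence theorem of~\cite{TS:26} concerns~\eqref{eq:relaxation}, and the independence in (Mar) is needed for it. Otherwise $X_1=\cdots=X_{2r}$ would be feasible, and the cost~\eqref{eq:gw} would give the value zero at every level.

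\subsection{An elementary proof of convergence}

The main theorem of Tran and Soh~\cite[Theorem~4.3]{TS:26} says that $\rho^{(r)}$ increases to $\ropt$ if $c$ is continuous and satisfies a tightness assumption. Our contribution is a self-contained proof of this theorem, about one page long, in Section~\ref{sec:convergence}. It rounds any $\bP\in\Pi_r$ directly to finitely many couplings, one of which costs almost as little as $\bP$ when $r$ is large. It uses no Positivstellensatz, no de Finetti theorem, no weak compactness of measures, and no entropy inequality.

The rounding does not use (PSD), so the hierarchy defined by (Sym) and (Mar) alone also converges when it satisfies the tightness assumption. As a further by-product, Section~\ref{sec:rate} gives a convergence rate for polynomial costs.

\subsection{Related work}

Three lines of work are closest to this paper.

{\bf The proof via the moment--SOS hierarchy.} Tran and Soh~\cite{TS:26} partition each $\cX_j$ into cells. They identify the discretized image of $\Pi_r$ with the feasible set of a Schm\"udgen-type relaxation of a finite quadratic program. This involves lifting pseudo-moment sequences back to measures, and checking the constraints in both directions. They then appeal to the convergence of the finite dimensional hierarchy; see~\cite{Sch:91,TNS:26}. We keep their first idea, which is to replace $c$ by a step function on a compact set. We need neither the identification nor the finite dimensional theorem.

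{\bf de Finetti theorems.} Condition (Sym) is finite exchangeability. Diaconis and Freedman~\cite{DF:80} approximate the low order marginals of such a law by mixtures of powers of empirical measures, and Levin and Chandrasekaran~\cite{LC:25} derive convergent lower bounds for optimization problems from this. Empirical measures are generally not couplings, so in our setting their marginals would have to be repaired. Alternatively, one can pass to an infinite exchangeable sequence by compactness, apply a representation theorem such as~\cite{HS:55}, and show that almost every component of the mixture is feasible. Pl\'avala~\cite{Pla:26} gives a recent argument of this kind in finite dimensions. Our proof stays at one level $r$, and its couplings are exact from the start.

{\bf Rounding by conditioning.} Conditioning is an established way to round a hierarchy~\cite{BRS:11,BH:13}. Berta, Borderi, Fawzi and Scholz~\cite{BBFS:22} observed that constraints of the form (Mar) survive conditioning, and our Step~2 is their observation applied to couplings. Zeiss, Ko{\ss}mann, Schwonnek and Pl\'avala~\cite{ZKSP:26} extend that method to finite dimensional convex bodies; see also~\cite{BGK:23} for classical exchangeable vectors. The analysis in~\cite{BBFS:22} shows that two blocks become nearly independent after conditioning. It uses the chain rule for mutual information, a pigeonhole choice of the number of conditioned blocks, and Pinsker's inequality.

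Our Step~3 replaces this analysis by the identity~\eqref{eq:identity}. We always condition on half of the blocks, and we do not need to prove any conditional independence. The ingredients have classical relatives. Swapping the members of two half-samples is the symmetrization device of Vapnik and Chervonenkis~\cite{VC:71}, and the closeness of predictive and empirical distributions is well studied for exchangeable sequences~\cite{BCPR:09}. We are not aware of an earlier use of~\eqref{eq:identity} to prove convergence of a hierarchy.

\subsection*{Notation}

We write $[m]=\{1,\ldots,m\}$, and $\chi_A$ for the indicator function of $A$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Once $\bP\in\Pi_r$ is given, $(X_1,\ldots,X_{2r})$ has law $\bP$, and $\EE$ is the corresponding expectation.

\section{Convergence of the hierarchy}\label{sec:convergence}

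In this section we prove that $\rho^{(r)}\to\ropt$. We start with the easy direction, which is~\cite[Proposition~4.1]{TS:26}.

\begin{proposition}\label{prop:lower}
If $\pi\in\Pi$, then $\pi^{\otimes2r}\in\Pi_r$. If $c$ is integrable with respect to every member of every $\Pi_r$, then $\rho^{(r)}\leq\rho^{(r+1)}\leq\ropt$ for all $r\geq1$.
\end{proposition}

\begin{proof}
Independent blocks with law $\pi$ satisfy (Sym) and (Mar), and the expectation in (PSD) factors as $(\EE f)^2\,\EE g\geq0$. Hence $\pi^{\otimes 2r}\in\Pi_r$, and $\rho^{(r)}\leq\ropt$ for all $r$.

Deleting the last two blocks of a member of $\Pi_{r+1}$ preserves (Sym), (Mar) and the objective. It also preserves (PSD): use the condition with parameters $(r+1,t+1)$ and a function $g$ that ignores the deleted blocks. Hence $\rho^{(r)}\leq\rho^{(r+1)}$.
\end{proof}

\subsection{Main convergence result}

We work under the assumptions of~\cite{TS:26}.

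\begin{assume}[Regularity]\label{assume:reg}
The cost $c$ is continuous on $\cX^2$.
\end{assume}

\begin{assume}[Tightness]\label{assume:tight}
Each $\varepsilon>0$ admits a compact set $K_\varepsilon\subseteq\cX^2$ with
\begin{equation*}
    \int_{\{(\bx_1,\bx_2)\notin K_\varepsilon\}}|c(\bx_1,\bx_2)|\,d\bP\leq\varepsilon
    \qquad\text{for all } r\geq1 \text{ and } \bP\in\Pi_r.
\end{equation*}
\end{assume}

Continuity and compactness may refer to the Euclidean metric, or to any other metric on $\cX$ whose balls are Borel sets. The regularity assumption in~\cite{TS:26} also fixes metrics on the factors $\cX_j$, which we do not need. Since $c$ is bounded on $K_1$, the integrals $\int|c|\,d\bP$ are bounded uniformly in $r$ and $\bP\in\Pi_r$. As $\mu_1\otimes\cdots\otimes\mu_m\in\Pi$, the values $\rho^{(r)}$ and $\ropt$ are therefore finite.

\begin{theorem}[{Tran and Soh~\cite[Theorem~4.3]{TS:26}}]\label{thm:main}
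Under Assumptions~\ref{assume:reg} and~\ref{assume:tight}, the sequence $\rho^{(r)}$ is nondecreasing and converges to $\ropt$.
\end{theorem}

{\em Remark.} If $\cX$ is compact, then $K_\varepsilon=\cX^2$ satisfies Assumption~\ref{assume:tight}. The theorem thus contains the compact case~\cite[Theorem~4.2]{TS:26}.

{\bf Summary of proof of Theorem~\ref{thm:main}.} There are three steps.
\begin{itemize}
    \item {\bf Step 1.} We replace $c$ by a step function, with an error that is uniform in $r$.
    \item {\bf Step 2.} We condition $X_1$ on the histogram of the last $r$ blocks. By (Mar), this gives couplings.
    \item {\bf Step 3.} By (Sym), the average cost of these couplings is close to $c(\bP)$.
\end{itemize}

\subsection{Step 1: Discretize the cost}

Fix $\varepsilon>0$. Choose a nonempty compact set $K\subseteq\cX$ that contains both projections of $K_\varepsilon$, so that $K_\varepsilon\subseteq K^2$. The cost is uniformly continuous on $K^2$. Covering $K$ by finitely many small balls and removing overlaps, we obtain a Borel partition $K=A_1\sqcup\cdots\sqcup A_N$ and a matrix $C\in\RR^{N\times N}$ such that $|c-C_{ab}|\leq\varepsilon$ on each $A_a\times A_b$. Define
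\begin{equation*}
    \phi:=(\chi_{A_1},\ldots,\chi_{A_N})^\top:\cX\to\RR^N .
\end{equation*}
This map takes finitely many values, and $\|\phi\|\leq1$.

The function $\phi(\bx_1)^\top C\phi(\bx_2)$ is within $\varepsilon$ of $c$ on $K^2$, and vanishes outside $K^2$. Assumption~\ref{assume:tight} therefore gives
\begin{equation}\label{eq:step}
    \bigl|\,c(\bP)-\EE[\phi(X_1)^\top C\phi(X_2)]\,\bigr|\leq2\varepsilon
    \qquad\text{for all } r\geq1 \text{ and } \bP\in\Pi_r.
\end{equation}

\subsection{Step 2: Condition on half of the blocks}

Fix $r\geq1$ and $\bP\in\Pi_r$. Set
\begin{equation}\label{eq:halves}
    Z_i:=\phi(X_i),\qquad
    U:=\frac1r\sum_{i=1}^{r}Z_i,\qquad
    V:=\frac1r\sum_{i=1}^{r}Z_{r+i},\qquad
    M:=\EE[Z_1\mid V].
\end{equation}
Thus $U$ and $V$ are the histograms of the two halves. For each of the finitely many values $v$ that $V$ takes with positive probability, let $\pi_v$ be the law of $X_1$ given the event $\{V=v\}$. On this event, $M=\int\phi\,d\pi_v$.

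\begin{lemma}\label{lem:coupling}
Each $\pi_v$ is a coupling, and $\ropt\leq\EE[M^\top CM]+2\varepsilon$.
\end{lemma}

\begin{proof}
The vector $V$ is a function of $(X_2,\ldots,X_{2r})$. By (Mar), the law of $\pr_j(X_1)$ given $\{V=v\}$ is still $\mu_j$, and so $\pi_v\in\Pi$. Applying~\eqref{eq:step} to $\pi_v\otimes\pi_v\in\Pi_1$, we get
\begin{equation*}
    \ropt\leq c(\pi_v\otimes\pi_v)\leq
    \Bigl(\int\phi\,d\pi_v\Bigr)^{\!\top} C\,\Bigl(\int\phi\,d\pi_v\Bigr)+2\varepsilon .
\end{equation*}
Now average over $v$ with respect to the law of $V$.
\end{proof}

\subsection{Step 3: Compare the two halves}

\begin{lemma}\label{lem:halves}
The random vectors in~\eqref{eq:halves} satisfy
\begin{align}
    \EE[M^\top CM]-\EE[Z_1^\top CZ_2]&=\EE[M^\top C(U-V)],\label{eq:identity}\\
    \EE\|U-V\|^2&=\tfrac1r\,\EE\|Z_1-Z_2\|^2.\label{eq:variance}
\end{align}
\end{lemma}

\begin{proof}
Permuting the first $r$ blocks does not change $V$. By (Sym), $\EE[Z_i\mid V]=M$ for all $i\leq r$, and hence $\EE[U\mid V]=M$. Since $M$ is a function of $V$, conditioning on $V$ gives
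\begin{equation*}
    \EE[M^\top CU]=\EE[M^\top CM]
    \qquad\text{and}\qquad
    \EE[M^\top CV]=\EE[U^\top CV]=\EE[Z_1^\top CZ_2].
\end{equation*}
The last equality holds by (Sym), because $U^\top CV$ is an average of terms $Z_i^\top CZ_k$ with $i\neq k$. Subtracting proves~\eqref{eq:identity}.

Next, $U-V$ is the average of the $r$ vectors $D_i:=Z_i-Z_{r+i}$, each of which has the law of $Z_1-Z_2$. Swapping $X_i$ with $X_{r+i}$ changes the sign of $D_i$ and fixes $D_k$ for $k\neq i$. By (Sym), $\EE[D_i^\top D_k]=0$ for $k\neq i$, which proves~\eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\|M\|\leq1$ and $\|Z_1-Z_2\|\leq2$. By~\eqref{eq:variance} and the Cauchy--Schwarz inequality, the right-hand side of~\eqref{eq:identity} is at most $2\|C\|/\sqrt r$. Using Lemma~\ref{lem:coupling}, then~\eqref{eq:identity}, and then~\eqref{eq:step}, we obtain
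\begin{equation*}
    \ropt
    ~\leq~\EE[M^\top CM]+2\varepsilon
    ~\leq~\EE[Z_1^\top CZ_2]+2\varepsilon+\frac{2\|C\|}{\sqrt r}
    ~\leq~ c(\bP)+4\varepsilon+\frac{2\|C\|}{\sqrt r}.
\end{equation*}
The matrix $C$ depends on $\varepsilon$, but not on $r$ or $\bP$. Taking the infimum over $\bP\in\Pi_r$ and letting $r\to\infty$ gives $\ropt\leq\liminf_r\rho^{(r)}+4\varepsilon$. Since $\varepsilon>0$ was arbitrary, Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\section{A convergence rate for polynomial costs}\label{sec:rate}

This section is not needed for Theorem~\ref{thm:main}. A polynomial cost already has the form $\phi(\bx_1)^\top C\phi(\bx_2)$, with $\phi$ a vector of monomials. Step~1 can then be skipped, and one more use of symmetry improves $1/\sqrt r$ to $1/r$.

\begin{proposition}\label{prop:rate}
Suppose that $c(\bx_1,\bx_2)=\phi(\bx_1)^\top C\phi(\bx_2)$ for a matrix $C\in\RR^{N\times N}$ and a Borel map $\phi:\cX\to\RR^N$ with $\sigma^2:=\sup_{\pi\in\Pi}\int\|\phi\|^2\,d\pi<\infty$. Then
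\begin{equation*}
    0\leq\ropt-\rho^{(r)}\leq\frac{2\sigma^2\|C\|}{r}\qquad\text{for all } r\geq1.
\end{equation*}
\end{proposition}

\begin{proof}
Fix $\bP\in\Pi_r$, and define $Z_i,U,V,M$ by~\eqref{eq:halves}. The law of each block is a coupling, so $\EE\|Z_i\|^2\leq\sigma^2$. Hence Proposition~\ref{prop:lower} gives the lower bound, and the proof of Lemma~\ref{lem:halves} applies unchanged.

Since $V$ may now take infinitely many values, let $\pi_V$ be a regular conditional law of $X_1$ given $V$. It exists because $\cX$ is a Borel subset of a Euclidean space. By (Mar), almost surely the $j$-th marginal of $\pi_V$ agrees with $\mu_j$ on all of the countably many boxes with rational corners, for every $j$. Thus $\pi_V\in\Pi$ and $\ropt\leq c(\pi_V\otimes\pi_V)=M^\top CM$ almost surely. With $W:=U-V$, identity~\eqref{eq:identity} gives $\ropt-c(\bP)\leq\EE[M^\top CW]$.

Exchanging the two halves shows that $\EE[V^\top CW]=-\EE[U^\top CW]$, so both sides equal $-\frac12\EE[W^\top CW]$. Write $W=W_0+W_1$, where $W_0:=M-V$ and $W_1:=U-M$. Since $W_0$ is a function of $V$ and $\EE[W_1\mid V]=0$, all mixed second moments of $W_0$ and $W_1$ vanish. As $M=W_0+V$, it follows that
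\begin{align*}
    \EE[M^\top CW]
    &=\EE[W_0^\top CW_0]-\tfrac12\EE[W^\top CW]\\
    &=\tfrac12\EE[W_0^\top CW_0]-\tfrac12\EE[W_1^\top CW_1]
    ~\leq~\tfrac12\|C\|\,\EE\|W\|^2 .
\end{align*}
By~\eqref{eq:variance}, $\EE\|W\|^2\leq4\sigma^2/r$. Taking the infimum over $\bP$ completes the proof.
\end{proof}

The proposition applies whenever $c$ is a polynomial of degree at most $k$ in each block and every $\mu_j$ has finite moments of order $2k$. Indeed, let $\phi$ list the monomials of degree at most $k$. Then $\|\phi(\bx)\|^2$ is at most a constant multiple of $1+\sum_j\|\pr_j(\bx)\|^{2k}$, which has the same finite integral under every coupling. In particular, the hierarchy converges at the rate $O(1/r)$ for the Gromov--Wasserstein cost~\eqref{eq:gw} with Gaussian or compactly supported marginals.

\end{document}
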